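# Fast and Exact High-Order Tensor Completion at the Degrees-of-Freedom Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor of size $n_1\times\cdots\times n_d$ and t-SVD rank $r$ has $r(n_1+n_2-r)N$ degrees of freedom, where $N=n_3\cdots n_d$. Existing completion guarantees exceed this count by factors that grow with $N$. We prove that, for tensors with random singular vectors under the Fourier transform, the count itself is the threshold, and a fast algorithm attains it. Fix any $n_1,n_2,r$ and any sampling rate $p>r(n_1+n_2-r)/(n_1n_2)$. With probability tending to one as $N\to\infty$, our algorithm converges to the exact tensor and reaches accuracy $\varepsilon$ in $N^{1+o(1)}\log(2/\varepsilon)$ operations. Below this rate, no method can succeed in general. The result covers complex tensors with arbitrary trailing modes, and real tensors whose trailing modes share an odd prime length. A key ingredient is an explicit denoiser for complex matrices whose risk at every rank-$r$ matrix is at most $r(n_1+n_2-r)$ times the noise variance, in every dimension.

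## 1 Introduction

Videos, hyperspectral images and brain scans are multiway arrays, and often only some of their entries are recorded. The tensor singular value decomposition (t-SVD) models such data by requiring every frontal slice to have low rank after a transform along the trailing modes (Kilmer et al., 2013; Qin et al., 2022). In a high-order tensor, the number $N=n_3\cdots n_d$ of slices is typically much larger than their side lengths $n_1,n_2$.

Existing theory is weakest in this regime. Write $n_{(1)}=\max(n_1,n_2)$ and $n_{(2)}=\min(n_1,n_2)$. Tensor nuclear norm minimization is guaranteed to work at sampling rates $p\gtrsim\mu r\log^2(n_{(1)}N)/n_{(2)}$, where $\mu$ is an incoherence parameter (Qin et al., 2022). The starting point of this work, Anonymous (n.d.), studies the cheaper scaled gradient descent (ScaledGD). For the discrete Fourier transform (DFT), it asks for $p\gtrsim\mu^2r^2\kappa^4N\log(n_{(1)}N)/n_{(2)}$, where $\kappa$ is the condition number. Both conditions become vacuous as $N$ grows. Counting parameters asks only for $p\ge\delta$, where

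$$\delta:=\frac{r(n_1+n_2-r)}{n_1n_2}.$$

We show that for random tensors every $p>\delta$ suffices, and that nearly linear time is enough. This holds for every slice size and rank, although a constant fraction of the frontal slices then contain no sample at all. To our knowledge, no polynomial-time method was known to reach this limit from randomly sampled entries.

The proof combines three results: an exact finite-dimensional denoising bound, an analysis of message passing that reuses the same samples for a growing number of iterations, and a null space inequality that turns approximate recovery into exact recovery. Unlike the guarantees above, ours is an average-case result and is asymptotic in $N$.

**Outline.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the algorithm, the theorem and the main lemmas. Section 5 concludes, and the Appendix contains the remaining proofs.

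## 2 Related Work

Exact t-SVD completion by convex programming was established by Zhang & Aeron (2017), Lu et al. (2018), Song et al. (2020) and Qin et al. (2022). Nonconvex guarantees include alternating minimization (Liu et al., 2020) and tensor versions of the ScaledGD method of Tong et al. (2021), due to Wu (2025) and Anonymous (n.d.). All lose at least a logarithmic factor. Even for Gaussian measurements, the bound of Lu et al. (2018) is three times the parameter count. For matrix completion, nonconvex methods are now nearly optimal (Cai et al., 2026), but a logarithmic loss is unavoidable at fixed rank (Candès & Tao, 2010).

Our first stage is a form of orthogonal approximate message passing (Ma & Ping, 2017), which Xue et al. (2019) applied to low-rank matrices. The closest work is Romanov & Gavish (2018). They combined message passing with the asymptotically optimal shrinker of Gavish & Donoho (2017), and observed matrix recovery near the parameter count from dense random measurements. Rigorous analyses for Fourier-like operators, over a fixed number of iterations, include Dudeja et al. (2023) and Gorini et al. (2026). Our Lemma 6 is a quantitative relative of asymptotic freeness (Anderson & Farrell, 2014). For sparse vectors, subsampled Fourier matrices attain the Gaussian threshold of basis pursuit (arXiv:2612.44452), which lies above the parameter count.

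Our denoiser uses the risk formula of Stein (1981), whose spectral form appears in Candès et al. (2013). The cancellation behind it is the harmonicity of the Vandermonde determinant for complex Wishart processes (König & O'Connell, 2001). Our second stage is one step of truncated nuclear norm minimization (Hu et al., 2013), solved by the subgradient method of Goffin (1977). Its analysis borrows the chaining argument of Rudelson & Vershynin (2008).

## 3 Notations and Preliminaries

Let $d\ge3$, $\mathbb G=\mathbb Z_{n_3}\times\cdots\times\mathbb Z_{n_d}$ and $M=n_1n_2N$. Entries are indexed by $\omega=(i,j,s)$ with $s\in\mathbb G$. The Fourier slices of a tensor $\mathcal A$ are

$$\hat A_k=N^{-1/2}\sum_{s\in\mathbb G}e^{-2\pi \mathrm i\sum_a k_as_a/n_a}\,\mathcal A(:,:,s),\qquad k\in\mathbb G .$$

**Definition 1 (t-SVD rank and tensor nuclear norm (Qin et al., 2022)).** The t-SVD rank of $\mathcal A$ is $\max_k\operatorname{rank}\hat A_k$. Up to normalization, its tensor nuclear norm is $\|\mathcal A\|_\circledast=\sum_k\|\hat A_k\|_*$.

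We regard spaces of matrices and tensors as real Euclidean spaces, with $\langle A,B\rangle=\operatorname{Re}\sum\bar A_\omega B_\omega$. Gradients, divergences and transposes refer to this structure. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix or tensor, and the operator norm of a linear map. We write $\operatorname{tr}$ for the trace divided by the dimension, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The $n_1\times n_2$ matrices $Z,Z'$ have independent circular complex Gaussian entries of variance one.

Constants $c,C$ depend only on the fixed parameters $n_1,n_2,r,\kappa,p,\rho$ introduced below. "With high probability" means with probability tending to one as $N\to\infty$, uniformly in everything else.

## 4 Main Results

### 4.1 Problem Formulation

Fix $1\le r<n_{(2)}$ and $\kappa\ge1$, and let $\nu$ be any distribution on $[1/\kappa,1]^r$.

**Definition 2 (Random tensor model).** A random slice is a matrix $U\operatorname{diag}(\sigma)V^*$. Here $U\in\mathbb C^{n_1\times r}$ and $V\in\mathbb C^{n_2\times r}$ are uniform among matrices with orthonormal columns, $\sigma\sim\nu$, and the three are independent. The ground truth $\mathcal X_\star$ follows either of two models.

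- **(C)** The tensor is complex, $n_3,\dots,n_d$ are arbitrary, and the Fourier slices are independent random slices.
- **(R)** The tensor is real and $n_3=\cdots=n_d$ is an odd prime. Each pair $\{k,-k\}$ with $k\ne0$ carries an independent random slice and its conjugate. The slice at $k=0$ is any fixed real matrix of rank at most $r$ with singular values at most one.

We call every frequency *regular*, except $k=0$ in model (R). We observe $\mathcal P_\Omega(\mathcal X_\star)$, where $\Omega$ contains each entry independently with probability $p\in(0,1)$. The algorithm is not given $\nu$ or $\kappa$.

### 4.2 Proposed Algorithm

**Denoiser.** Let $Y=\sum_l\sqrt{\lambda_l}\,u_lv_l^*$ be an SVD with $\lambda_1\ge\cdots\ge\lambda_{n_{(2)}}$. Split the indices into the two groups $\{l\le r\}$ and $\{l>r\}$, and set

$$c_l=\sum_{l'\text{ in the other group}}\frac1{\lambda_l-\lambda_{l'}},\qquad g_0(Y)=\sum_l\big(\mathbf 1_{l>r}+2c_l\big)\sqrt{\lambda_l}\,u_lv_l^*. \tag{1}$$

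On the null set $\lambda_r=\lambda_{r+1}$, put $g_0=0$. The matrix $g_0(Y)$ estimates the noise in $Y$. For a small $\beta>0$, let $g_1$ be the projection of $g_0$ onto the Frobenius ball of radius $1/\beta$, and let

$$g(Y)=\sqrt{1+\beta^2}\;\mathbb E\,g_1\!\left(\frac{Y+\beta Z'}{\sqrt{1+\beta^2}}\right).$$

The function $g$ and each of its derivatives are bounded. It commutes with conjugation and with left and right unitary multiplication. For a tensor $\mathcal Y$ and $\tau>0$, let $\Gamma_\tau(\mathcal Y)$ have Fourier slices $\tau g(\hat Y_k/\tau)$, and put

$$\mathsf a_\tau(\mathcal Y)=\frac1{2M}\sum_k(\operatorname{div}g)(\hat Y_k/\tau).$$

**Weights.** Take $p_1<p$ and write $\Omega=\Omega_1\cup\Omega_2$, a union of independent Bernoulli sets of rates $p_1$ and $p_2>0$. Represent $\Omega_1$ as $\{\omega:\gamma_\omega>\gamma_0\}$ with independent standard Gaussians $\gamma_\omega$. Let $w$ be a smooth approximation of $p_1^{-1}\mathbf 1_{(\gamma_0,\infty)}$ that is bounded, has bounded derivatives, vanishes on $(-\infty,\gamma_0]$, and satisfies $\mathbb Ew(\gamma_\omega)=1$. Put $w_\omega=w(\gamma_\omega)$ and $v=\operatorname{Var}w_\omega>0$.

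The weights vanish off $\Omega$. Given $\Omega$, they are i.i.d. on $\Omega$ with a known law, so the algorithm can draw them. Their variance $v$ can be made arbitrarily close to $(1-p)/p$.

**Algorithm 1.** Set $T=\lfloor(\log N)^{1/6}\rfloor$ and $\eta=\exp(-(\log\log N)^7)$.

*Message passing.* Start from $\mathcal X_0=0$. For $t=0,\dots,T-1$, with $\odot$ the entrywise product, compute

$$\mathcal R_t=w\odot(\mathcal X_\star-\mathcal X_t),\qquad \mathcal Y_t=\mathcal X_t+\mathcal R_t,\qquad \hat\tau_t=\sqrt{\frac{v}{(1+v)M}}\,\|\mathcal R_t\|,$$

$$\mathcal X_{t+1}=\mathcal Y_t-\Gamma_{\hat\tau_t}(\mathcal Y_t)/\mathsf a_{\hat\tau_t}(\mathcal Y_t).$$

*Refinement.* Let $\mathcal S$ have Fourier slices $\tilde U_k\tilde V_k^*$, formed from the top $r$ singular vectors of the slices of $\mathcal X_T$. Solve

$$\min_{\mathcal X'}\ f(\mathcal X'):=\|\mathcal X'\|_\circledast-\langle\mathcal S,\mathcal X'\rangle\quad\text{subject to}\quad\mathcal P_\Omega(\mathcal X')=\mathcal P_\Omega(\mathcal X_\star) \tag{2}$$

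by starting at $\mathcal X'_0=\mathcal P_\Omega(\mathcal X_\star)$ and iterating

$$\mathcal X'_{j+1}=\mathcal X'_j-\tfrac\eta8(1-\eta^2/16)^{j/2}\,\mathcal P_{\Omega^c}(\mathcal G_j),\qquad\mathcal G_j\in\partial f(\mathcal X'_j).$$

In model (R), all computations are done with conjugate symmetry. We allow an error of $\chi:=e^{-T^3}=N^{-o(1)}$ in each evaluation of $g$ or $\operatorname{div}g$. Real arithmetic, random draws and SVDs of the fixed size $n_1\times n_2$ count as unit operations.

**Theoretical guarantees.**

**Theorem 1.** *Let $\mathcal X_\star$ follow model (C) or (R).*

*(a) Suppose that $p>\delta$, and fix $\rho$ with*

$$\frac{1-p}{p}\cdot\frac{\delta}{1-\delta}<\rho<1 .$$

*One can choose $\beta,p_1,w$, depending only on $n_1,n_2,r,p,\rho$, so that the following hold with high probability.*

1. *For all $t\le T$, $\ \|\mathcal X_t-\mathcal X_\star\|^2\le\rho^t\|\mathcal X_\star\|^2$.*
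2. *The tensor $\mathcal X_\star$ is the unique solution of (2).*
3. *Simultaneously for all $\varepsilon\in(0,1)$, Algorithm 1 reaches relative error $\varepsilon$ in $N^{1+o(1)}\log(2/\varepsilon)$ operations.*

*(b) Suppose that $p<\delta$ and $\nu$ has a density. Then the probability that any given estimator returns $\mathcal X_\star$ tends to zero.*

Neither the threshold nor the rate $\rho$ depends on the condition number or the order. For example, $n_1=n_2=100$ and $r=10$ give the threshold $p=0.19$.

### 4.3 Proof Outline

The constant $\delta$ comes from the following inequality.

**Lemma 2.** *For every complex $n_1\times n_2$ matrix $X$ of rank at most $r$,*

$$\mathbb E\|Z-g_0(X+Z)\|^2\le r(n_1+n_2-r).$$

*For any $\delta'>\delta$ and all small enough $\beta$, every such $X$ also satisfies $\mathbb E\|Z-g(X+Z)\|^2\le\delta'n_1n_2$.*

For part (a), we choose the parameters, a number $\delta'\in(\delta,1)$ and a number $\rho_1$ so that

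$$v\delta'/(1-\delta')<\rho_1<\rho. \tag{3}$$

The step from $\mathcal X_t$ to $\mathcal Y_t$ multiplies the squared error by about $v$ and makes it nearly Gaussian in each regular slice. The denoising step then multiplies it by at most about $\delta'/(1-\delta')$.

**Lemma 3.** *With high probability, $\|\mathcal X_t-\mathcal X_\star\|^2\le\rho^t\|\mathcal X_\star\|^2$ for all $t\le T$.*

Let $Q$ be the orthogonal projection that acts on each regular slice as $E\mapsto(I-U_kU_k^*)E(I-V_kV_k^*)$, where $U_k,V_k$ are the true singular vectors. On the non-regular slice, set $Q=0$.

**Lemma 4.** *With high probability, every tensor $\mathcal E$ that vanishes on $\Omega$ satisfies*

$$\sum_k\|\widehat{(Q\mathcal E)}_k\|\ge\eta\sqrt M\,\|\mathcal E\|.$$

*Proof of Theorem 1(a).* Item 1 is Lemma 3.

Let $\mathcal S_\star$ have slices $U_kV_k^*$, taken from the compact SVDs of the true slices. The top-$r$ polar factor of a matrix is bounded. It is also smooth near the compact set of rank-$r$ matrices with nonzero singular values in $[1/\kappa,1]$. Hence

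$$\|\mathcal S-\mathcal S_\star\|\le C\|\mathcal X_T-\mathcal X_\star\|+C\le C\rho^{T/2}\sqrt M\le\tfrac12\eta\sqrt M$$

for large $N$. For $\mathcal E$ vanishing on $\Omega$, the subgradient inequality for the nuclear norm and Lemma 4 give

$$f(\mathcal X_\star+\mathcal E)-f(\mathcal X_\star)\ge\sum_k\|\widehat{(Q\mathcal E)}_k\|_*-\|\mathcal S-\mathcal S_\star\|\,\|\mathcal E\|\ge\tfrac12\eta\sqrt M\,\|\mathcal E\|. \tag{4}$$

This proves item 2.

Put $x_j=\|\mathcal X'_j-\mathcal X_\star\|/\sqrt M$ and $y_j=(1-\eta^2/16)^{j/2}$. Since $\|\mathcal G_j\|\le2\sqrt M$, convexity and (4) give

$$x_{j+1}^2\le x_j^2-\tfrac{\eta^2}8x_jy_j+\tfrac{\eta^2}{16}y_j^2 .$$

The right side is convex in $x_j$, and is at most $y_{j+1}^2$ at both $x_j=0$ and $x_j=y_j$. As $x_0\le1$, induction gives $x_j\le y_j$. Since $\|\mathcal X_\star\|\ge c\sqrt M$, it follows that $O(\eta^{-2}\log(2/\varepsilon))$ steps suffice. Each costs $O(N\log N)$ operations by the fast Fourier transform.

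It remains to count the cost of the first stage. By Gaussian integration by parts, $g$ and $\operatorname{div}g$ are both expectations of explicit sub-Gaussian variables. Averages of $\lceil\chi^{-3}\rceil=N^{o(1)}$ draws therefore have error at most $\chi$ in all $O(NT)$ evaluations, with high probability. This proves item 3. ∎

## 5 Conclusion

For random tensors with many Fourier slices, the information-theoretic and computational thresholds of t-SVD completion coincide, and both equal the parameter count. We have not optimized the size of $N$ that the proof requires, and it is far beyond practical values. The proof also uses the symmetries of the DFT and the fact that its slices are complex. Cosine transforms, real tensors with arbitrary mode lengths, and slices whose size grows polynomially with $N$ are not covered.

## References

G. W. Anderson and B. Farrell. Asymptotically liberating sequences of random unitary matrices. *Adv. Math.*, 2014.

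Anonymous. Fast and provable low-rank high-order tensor completion via scaled gradient descent. Manuscript under review, n.d.

J.-F. Cai, X. Lu, and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

E. J. Candès, C. A. Sing-Long, and J. D. Trzasko. Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Trans. Signal Process.*, 2013.

E. J. Candès and T. Tao. The power of convex relaxation: Near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2010.

S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields*, 2009.

P. Diaconis and P. J. Forrester. Hurwitz and the origins of random matrix theory in mathematics. *Random Matrices Theory Appl.*, 2017.

R. Dudeja, Y. M. Lu, and S. Sen. Universality of approximate message passing with semirandom matrices. *Ann. Probab.*, 2023.

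M. Gavish and D. L. Donoho. Optimal shrinkage of singular values. *IEEE Trans. Inf. Theory*, 2017.

J.-L. Goffin. On convergence rates of subgradient optimization methods. *Math. Program.*, 1977.

N. Gorini, C. Jones, D. Kunisky, and L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729, 2026.

Y. Hu, D. Zhang, J. Ye, X. Li, and X. He. Fast and accurate matrix completion via truncated nuclear norm regularization. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

M. E. Kilmer, K. Braman, N. Hao, and R. C. Hoover. Third-order tensors as operators on matrices. *SIAM J. Matrix Anal. Appl.*, 2013.

W. König and N. O'Connell. Eigenvalues of the Laguerre process as non-colliding squared Bessel processes. *Electron. Commun. Probab.*, 2001.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

X.-Y. Liu, S. Aeron, V. Aggarwal, and X. Wang. Low-tubal-rank tensor completion using alternating minimization. *IEEE Trans. Inf. Theory*, 2020.

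C. Lu, J. Feng, Z. Lin, and S. Yan. Exact low tubal rank tensor recovery from Gaussian measurements. *IJCAI*, 2018.

J. Ma and L. Ping. Orthogonal AMP. *IEEE Access*, 2017.

I. Nourdin, G. Peccati, and G. Reinert. Second order Poincaré inequalities and CLTs on Wiener space. *J. Funct. Anal.*, 2009.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

*A projection criterion for Gaussian phase transitions in basis pursuit.* arXiv:2612.44452.

W. Qin, H. Wang, F. Zhang, J. Wang, X. Luo, and T. Huang. Low-rank high-order tensor completion with applications in visual data. *IEEE Trans. Image Process.*, 2022.

E. Romanov and M. Gavish. Near-optimal matrix recovery from random linear measurements. *PNAS*, 2018.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.

G.-J. Song, M. K. Ng, and X. Zhang. Tensor completion by multi-rank via unitary transformation. arXiv:2012.08784, 2020.

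C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.

T. Tong, C. Ma, and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*, 2021.

T. Wu. Guaranteed nonconvex low-rank tensor estimation via scaled gradient descent. arXiv:2501.01696, 2025.

Z. Xue, X. Yuan, J. Ma, and Y. Ma. TARM: A turbo-type algorithm for affine rank minimization. *IEEE Trans. Signal Process.*, 2019.

Z. Zhang and S. Aeron. Exact tensor completion using t-SVD. *IEEE Trans. Signal Process.*, 2017.

## A Proof of Main Result

Throughout, $N$ is sufficiently large.

### A.1 Technical Lemmas

#### A.1.1 Gaussian Inequalities

For a Lipschitz function $F$ of a standard Gaussian vector $\xi$ and $q\ge2$, the Poincaré inequality in $L^q$ (Pisier, 1986) states that

$$\|F-\mathbb EF\|_q\le C\sqrt q\,\big\|\,\|\nabla F\|\,\big\|_q. \tag{5}$$

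We also use the second-order Poincaré inequality (Chatterjee, 2009; Nourdin et al., 2009). Let $F=(F_i)$ be a centered function of $\xi$, of bounded length, with bounded first and second derivatives. Let $F^\circ$ be a centered Gaussian vector. Then every $C^2$ function $\phi$ with bounded Hessian satisfies

$$|\mathbb E\phi(F)-\mathbb E\phi(F^\circ)|\le C\sup\|\nabla^2\phi\|\Big(\|\operatorname{Cov}F-\operatorname{Cov}F^\circ\|+\max_{i,j}\big\|\,\|\nabla F_i\|\,\big\|_4\,\big\|\,\|\nabla^2F_j\|\,\big\|_4\Big). \tag{6}$$

To obtain this form, apply Gaussian interpolation with the Stein kernel $\int_0^1\langle\nabla F_i(\xi),\mathbb E_{\xi'}\nabla F_j(x\xi+\sqrt{1-x^2}\,\xi')\rangle\,dx$. The kernel has mean $\operatorname{Cov}(F_i,F_j)$, and (5) bounds its variance.

For $q\ge\log N$, taking a maximum of $O(N)$ variables increases an $L^q$ bound by only a constant factor.

#### A.1.2 Gaussian Coordinates

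In Hurwitz's parametrization (see Diaconis & Forrester, 2017), the entries of a Haar unitary matrix are polynomials in $e^{\pm2\pi\mathrm ix}$, $x^{1/(2j)}$ and $(1-x^{1/j})^{1/2}$. Here $x$ ranges over finitely many independent uniform variables and $j$ over finitely many positive integers. Substitute $x=\Phi(\zeta)$, where $\Phi$ is the normal distribution function. By Gaussian tail decay, these functions of $\zeta$ have bounded first and second derivatives. So $U_k,V_k$ are functions of this kind of a Gaussian vector of fixed length.

Next, round $\sigma\sim\nu$ to a grid of mesh $\chi^2$ in $[1/\kappa,1]^r$. The result can be realized as a step function of one Gaussian variable, with $O(\chi^{-2r})$ jumps. Mollify this function at width $\chi^{2r+4}$. The two operations change $\sigma$ by $O(\chi^4)$ in mean square.

Let $\mathcal X$ be the tensor with these modified singular values, the same $U_k,V_k$, and zero non-regular slice. By Markov's inequality, with high probability,

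$$\|\mathcal X-\mathcal X_\star\|\le\chi\sqrt M. \tag{7}$$

Each regular slice $\hat X_k$ is a smooth function of its own Gaussian vector $\zeta_k$ of fixed length, with first two derivatives at most $e^{CT^3}$. In model (R), $k$ and $-k$ share this vector.

Put $\xi=(\gamma,\zeta)$. Dots denote derivatives along an arbitrary unit-speed line in $\xi$. Let $H$ be entrywise multiplication by $1-w_\omega$.

#### A.1.3 Symmetry

The tensor space has two orthogonal decompositions into *blocks* of bounded dimension.

- A block of type e consists of the tensors supported on one entry.
- A block of type f consists of the tensors supported on one frequency in (C), or on one set $\{k,-k\}$ in (R).

Write $|x|_{\rm e}$ and $|x|_{\rm f}$ for the largest block norm of $x$ in each decomposition. Unit vectors in blocks of different types have inner product at most $\sqrt{2/N}$ in absolute value. Let $\Pi_0$ be the projection onto the non-regular block, so that $\Pi_0=0$ in (C). A *probe* is a deterministic unit vector in any other block.

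Consider the group generated by the following orthogonal maps:

- signed permutations of rows and of columns, and translations of $\mathbb G$;
- in (C), conjugation and multiplication by $\mathrm i$ or by a character of $\mathbb G$;
- in (R), the linear automorphisms of $\mathbb G$.

Each element $R$ commutes with $\Gamma_\tau$, and $(R\mathcal X,RHR^{-1})$ has the same law as $(\mathcal X,H)$. We call an operator $W=W(\mathcal X,H)$ *equivariant* if this substitution changes it to $RWR^{-1}$.

**Lemma 5.** *If $W$ is equivariant and $\|W\|\le B$, then $\mathbb EW=bI+b'\Pi_0$ for real $b,b'$. For every probe $u$ and deterministic unit vector $u'$,*

$$|\mathbb E\langle u',Wu\rangle-\langle u',u\rangle\,\mathbb E\operatorname{tr}W|\le4BN^{-1/2}.$$

*Proof.* The operator $\mathbb EW$ commutes with the group. Sign changes force it to preserve each tube $(i,j,\cdot)$, and permutations force it to act identically on all tubes.

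In (C), it is complex-linear. Characters make it diagonal, translations make it scalar, and conjugation makes the scalar real.

In (R), translations make it a convolution. Its kernel is constant off the origin, because automorphisms act transitively on $\mathbb G\setminus\{0\}$.

The last claim follows from $|b'|\le2B$, $\operatorname{tr}\Pi_0\le1/N$ and $\|\Pi_0u\|\le N^{-1/2}$. ∎

#### A.1.4 Alternating Products

Let $\Lambda\ge1$ be a random variable. A *letter* of type $\ast\in\{\mathrm e,\mathrm f\}$ is an equivariant operator $L$, smooth in $\xi$, that preserves every block of type $\ast$ and satisfies

$$\|L\|\le C,\qquad|\mathbb E\operatorname{tr}L|\le C/N,\qquad\|\dot Lx\|\le\Lambda|x|_\ast\quad\text{for all }x.$$

Letters need not be independent of one another.

**Lemma 6.** *Let $h\ge1$, and suppose that $\|\Lambda\|_q\le q^{Ch^3}$ for all $q\ge\log N$. Let $u$ be a probe and $L_1,\dots,L_m$ letters, with $0\le m\le4h$, such that the types of $u,L_1,\dots,L_m$ alternate. Let $\ast$ be the type that would come next. Then for $q\ge\log N$,*

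$$\big\|\,|L_m\cdots L_1u|_\ast\big\|_q\le q^{C'h^5}N^{-1/2}.$$

*Proof.* Let $B_m(q)$ be the larger of $\sqrt{2/N}$ and the supremum of the left side over all such products of length at most $m$. Then $B_0(q)=\sqrt{2/N}$. For $m\ge1$, put $W=L_m\cdots L_1$ and $F=\langle u',Wu\rangle$, where $u'$ is a unit vector in a block of type $\ast$.

We bound $\mathbb EF$ by Lemma 5.

- If $m$ is even, then $u$ and $u'$ have different types, so $|\langle u',u\rangle|\le\sqrt{2/N}$.
- If $m=1$, then $|\mathbb E\operatorname{tr}W|\le C/N$.
- If $m\ge3$ is odd, write $\operatorname{tr}W=\operatorname{tr}\big((L_1L_m)(L_{m-1}\cdots L_2)\big)$. The factor $L_1L_m$ preserves the blocks of its type. Computing the trace in a basis adapted to these blocks gives $|\mathbb E\operatorname{tr}W|\le CB_{m-2}(q)+C^m/N$. The last term accounts for the non-regular block.

In every case, $|\mathbb EF|\le C^mB_{m-1}(q)$. The product rule gives

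$$\|\nabla F\|\le C^m\Lambda\sum_{j=1}^m|L_{j-1}\cdots L_1u|_{\operatorname{type}(L_j)}.$$

Apply (5) and Hölder's inequality, and take the maximum over an adapted basis of vectors $u'$. This yields

$$B_m(q)\le C^m\sqrt q\,\|\Lambda\|_{2q}B_{m-1}(2q)\le q^{Ch^3}B_{m-1}(2q).$$

Iterating at most $4h$ times, with $2^jq\le q^{j+1}$, proves the lemma. ∎

### A.2 Proof of Lemma 2

Put $\alpha=|n_1-n_2|$, $m=n_{(2)}-r$ and $\mathsf c=m(m+\alpha)=(n_1-r)(n_2-r)$. Define

$$\Theta(Y)=\sum_{j>r}\lambda_j,\qquad\Psi(Y)=\Theta(Y)+2\sum_{i\le r<j}\log(\lambda_i-\lambda_j).$$

Both functions are symmetric within each group of indices, and hence analytic in $Y$ where $\lambda_r>\lambda_{r+1}$. There we have $g_0=\frac12\nabla\Psi$.

**A pointwise identity.** Lebesgue measure on complex matrices induces a density proportional to $\prod_l\lambda_l^\alpha\prod_{l<l'}(\lambda_l-\lambda_{l'})^2$ on the $\lambda_l$. Let $b_l=\sum(\lambda_l-\lambda_{l'})^{-1}$, summed over the $l'\ne l$ in the same group as $l$. For a function $F$ of the $\lambda_l$ with partial derivatives $\phi_l$, the radial form of the Laplacian gives, almost everywhere,

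$$\|\tfrac12\nabla F\|^2=\sum_l\lambda_l\phi_l^2,\qquad\operatorname{div}(\tfrac12\nabla F)=\sum_l\big[2\lambda_l\partial_l\phi_l+2(\alpha+1)\phi_l+4\lambda_l\phi_l(b_l+c_l)\big]. \tag{8}$$

For $F=\Psi$ we have $\phi_l=\mathbf 1_{l>r}+2c_l$, so

$$\operatorname{div}g_0-\|g_0\|^2=\sum_{j>r}\big[2(\alpha+1)+4\lambda_jb_j-\lambda_j\big]+4(\alpha+1)\sum_lc_l+4\sum_l\lambda_l(\partial_lc_l+c_l^2+2b_lc_l).$$

The first sum equals $2\mathsf c-\Theta$, because $\sum_{j>r}\lambda_jb_j=\binom m2$. The second vanishes by antisymmetry. The last term is eight times the sum, over triples of eigenvalues $\{x,y,z\}$ that meet both groups, of

$$\frac{x}{(x-y)(x-z)}+\frac{y}{(y-x)(y-z)}+\frac{z}{(z-x)(z-y)}=0.$$

Applying (8) also to $F=\Theta$, and noting that $c_j<0$ for $j>r$, we obtain

$$\operatorname{div}g_0-\|g_0\|^2=2\mathsf c-\Theta,\qquad\operatorname{div}(\tfrac12\nabla\Theta)=2\mathsf c+4\sum_{j>r}\lambda_jc_j\le2\mathsf c. \tag{9}$$

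**Integration by parts.** Put $\Delta=\lambda_r-\lambda_{r+1}$. Up to polynomial factors in $\|Y\|$, the fields $g_0$ and $\nabla\Theta$ are $O(1+\Delta^{-1})$, and their divergences are $O(1+\Delta^{-2})$. The density above contains the factor $\Delta^2$. Hence the divergences and $\|g_0\|^2$ are integrable against any nondegenerate Gaussian density.

Cut the fields off where $\Delta\le x$, with a transition on $x\le\Delta\le2x$. The cutoff contributes a term of size $O(x^{-2})$ on a set of polynomially weighted Gaussian mass $O(x^3)$. Letting $x\to0$ justifies Gaussian integration by parts for both fields.

**The risk.** Each real coordinate of $Z$ has variance $1/2$. By (9), for $t>0$,

$$\frac{d}{dt}\mathbb E\,\Theta(X+\sqrt tZ)=\tfrac12\mathbb E\operatorname{div}(\tfrac12\nabla\Theta)\le\mathsf c.$$

Since $\Theta(X)=0$, it follows that $\mathbb E\Theta(X+Z)\le\mathsf c$. Using (9) again,

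$$\mathbb E\|Z-g_0\|^2=n_1n_2-\mathbb E\big(\operatorname{div}g_0-\|g_0\|^2\big)=n_1n_2-2\mathsf c+\mathbb E\Theta(X+Z)\le n_1n_2-\mathsf c .$$

The right side is $r(n_1+n_2-r)$, which proves the first claim.

If $\|Z\|\le1/\beta$, then $\|Z-g_1\|\le\|Z-g_0\|$. Otherwise $\|Z-g_1\|\le2\|Z\|$. Jensen's inequality over $Z'$, with the signal $X/\sqrt{1+\beta^2}$, now gives

$$\mathbb E\|Z-g(X+Z)\|^2\le(1+\beta^2)\big(\delta n_1n_2+4\,\mathbb E\|Z\|^2\mathbf 1_{\|Z\|>1/\beta}\big).$$

Letting $\beta\to0$ proves the second claim. ∎

### A.3 Proof of Lemma 3

We first study a reference iteration with deterministic coefficients. Fix a regular frequency $k$; by symmetry, the choice does not matter. Set $e_0=-\mathcal X$ and

$$z_t=He_t,\qquad\tau_t^2=\frac{\mathbb E\|\hat z_{t,k}\|^2}{n_1n_2},\qquad a_t=\mathbb E\,\mathsf a_{\tau_t}(\mathcal X+z_t),\qquad e_{t+1}=z_t-\frac{\Gamma_{\tau_t}(\mathcal X+z_t)}{a_t}.$$

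Put $\theta_t=\mathbb E\|e_t\|^2/M$, so that $c\le\theta_0\le1$. Define the positive constants

$$a_*=\frac{1-\delta'}4,\qquad c_0=\frac{\mathbb E\big(\|Z\|-\sup\|g\|/a_*\big)_+^2}{n_1n_2}.$$

We prove by induction that, for all $j\le T$,

$$\tau_j^2\ge v\theta_j/2,\qquad a_j\ge a_*,\qquad\tfrac12c_0v\,\theta_j\le\theta_{j+1}\le\rho_1\theta_j. \tag{10}$$

Assume (10) for $j<t$, where $t\le T$. In particular, $\theta_t$ and the earlier $\tau_j$ are at least $C^{-T}=N^{-o(1)}$. Write $Y\prec y$ if $\|Y\|_q\le N^{o(1)}y$ for each fixed $q$. All estimates below are uniform in $t$.

**Step 1: The Jacobians are letters.** Let $D_j=I-\nabla\Gamma_{\tau_j}(\mathcal X+z_j)/a_j$. Differentiating the iteration gives

$$\dot e_0=-\dot{\mathcal X},\qquad\dot z_j=H\dot e_j+\dot He_j,\qquad\dot e_{j+1}=D_j\dot z_j+(D_j-I)\dot{\mathcal X}. \tag{11}$$

We have $\|H\|,\|D_j\|\le C$ and $\|\dot Hx\|\le C|x|_{\rm e}$. Put $K_{-1}=e^{CT^3}$ and $K_j=K_{-1}+\max_{i\le j}|e_i|_{\rm e}$. Then (11) gives $\|\dot e_j\|\le C^{j+1}K_{j-1}$.

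The tensors $e_j,z_j$ are centered, by sign symmetry. Hence (5) gives $\|K_j\|_q\le C^{j+1}\sqrt q\,\|K_{j-1}\|_q$ for $q\ge\log N$. It follows that $\Lambda:=C^TK_t$ satisfies $\|\Lambda\|_q\le q^{CT^3}$. It also bounds $\|\dot{\mathcal X}\|$, $\|\dot e_j\|$, $\|\dot z_j\|$ and $|e_j|_{\rm e}$ for $j\le t$.

For $j<t$, the definition of $a_j$ gives $\mathbb E\operatorname{tr}D_j=O(1/N)$. Moreover,

$$\|\dot D_jx\|\le C\tau_j^{-1}\|\dot{\mathcal X}+\dot z_j\|\,|x|_{\rm f},$$

and the same holds for $D_j^\top$. After enlarging the constant in $\Lambda$, the operators $H,D_j,D_j^\top$ are therefore letters. By Lemma 6 with $h=T$, their alternating products of length at most $4T$ satisfy

$$|L_m\cdots L_1u|_\ast\prec N^{-1/2}. \tag{12}$$

Expanding in a fixed basis extends (12) to random unit vectors $u$ in the block of a probe. Finally, (5) gives $\|\Pi_0z_t\|\prec1$.

**Step 2: An entry barely depends on its own weight.** Differentiate in $\gamma_\omega$. By (11),

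$$\dot e_t=\sum_{j<t}D_{t-1}H\cdots HD_j\,\dot He_j.$$

The vector $\dot He_j$ lies in the block of $\omega$ and has norm at most $C\Lambda$. So (12) gives $\partial_{\gamma_\omega}|(e_t)_\omega|^2\prec N^{-1/2}$. Apply (5) in the single variable $\gamma_\omega$. It shows that the covariance of $|(e_t)_\omega|^2$ with $w_\omega^2$, or with $(1-w_\omega)^2$, is $O(N^{-1/3})$. Summing over $\omega$, and discarding the non-regular block, gives

$$\tau_t^2=v\theta_t+O(N^{-1/3}),\qquad\mathbb E\|(I-H)e_t\|^2/M=(1+v)\theta_t+O(N^{-1/3}). \tag{13}$$

This proves the first part of (10) for $j=t$.

**Step 3: Each slice sees nearly Gaussian noise.** Put $W_j=(HD_{t-1})\cdots(HD_j)$ for $j<t$, and $W_t=I$. Let $u$ be a probe in the block of $k$. By (12),

$$|W_j^\top u|_{\rm e}+|HW_j^\top u|_{\rm f}\prec N^{-1/2}. \tag{14}$$

Differentiating in a coordinate of $\zeta_k$ gives $\dot z_t=\sum_{j\le t}W_jHy_j$. Here $y_0=-\dot{\mathcal X}$ and $y_{j+1}=(D_j-I)\dot{\mathcal X}$ lie in the block of $k$ and have norm at most $C\Lambda$. By (14) and Gaussian integration by parts, the cross-covariance of $\hat z_{t,k}$ and $\zeta_k$ is at most $N^{-1/2+o(1)}$. By Lemma 5, applied to $z_tz_t^\top$, the covariance of $\hat z_{t,k}$ equals that of $\tau_tZ$.

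Next, differentiate (11) once more, along an arbitrary line. This gives $\ddot z_t=\sum_{j\le t}W_j(s_j+Hf_j)$, where

$$s_j=2\dot H\dot e_j+\ddot He_j,\qquad f_0=-\ddot{\mathcal X},\qquad f_{j+1}=(D_j-I)\ddot{\mathcal X}+\dot D_j(\dot{\mathcal X}+\dot z_j).$$

By Cauchy–Schwarz, the type-e block norms of $s_j$ sum to at most $C\Lambda$. The type-f block norms of $\ddot{\mathcal X}$ sum to at most $C\Lambda$. Those of $\dot D_j(\dot{\mathcal X}+\dot z_j)$ sum to at most $C\tau_j^{-1}\|\dot{\mathcal X}+\dot z_j\|^2\le C\Lambda^3$. These bounds hold in every direction at once, so (14) gives

$$\|\nabla^2\langle u,z_t\rangle\|\prec N^{-1/2}.$$

Now apply (6) to $(\hat z_{t,k},\zeta_k)$. With $Z$ independent of $\zeta_k$, we obtain

$$|\mathbb E\phi(\hat z_{t,k},\zeta_k)-\mathbb E\phi(\tau_tZ,\zeta_k)|\le N^{-1/2+o(1)}\sup\|\nabla^2\phi\|. \tag{15}$$

**Step 4: Contraction.** Evaluate $g$ at $(\hat X_k+\hat z_{t,k})/\tau_t$, and put

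$$I_1=\frac{\mathbb E\langle\hat z_{t,k}/\tau_t,\,g\rangle}{n_1n_2},\qquad I_2=\frac{\mathbb E\|g\|^2}{n_1n_2}.$$

Let $I_1^\circ,I_2^\circ$ be the same quantities with $\tau_tZ$ in place of $\hat z_{t,k}$. Integration by parts gives $I_1^\circ=\mathbb E(\operatorname{div}g)(\hat X_k/\tau_t+Z)/(2n_1n_2)$. So (15) yields $a_t=I_1^\circ+o(1)$ and $I_2=I_2^\circ+o(1)$.

It also yields $I_1=I_1^\circ+o(1)$. To see this, cut the test function off smoothly at $\|\hat z_{t,k}\|/\tau_t=N^{1/10}$. By the second moment bound, this changes both expectations by $O(N^{-1/10})$. The resulting Hessian is at most $N^{1/10+o(1)}$.

Lemma 2, applied conditionally on $\hat X_k$, says that $1-2I_1^\circ+I_2^\circ\le\delta'$. Hence $I_1^\circ\ge2a_*$, and so $a_t\ge a_*$. Furthermore,

$$c_0\le\frac{\mathbb E\|Z-g/I_1^\circ\|^2}{n_1n_2}=\frac{I_2^\circ}{(I_1^\circ)^2}-1\le\max_{x>0}\frac{2x-(1-\delta')}{x^2}-1=\frac{\delta'}{1-\delta'}. \tag{16}$$

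The non-regular block contributes at most $N^{-1+o(1)}$ to $\theta_{t+1}$. Therefore

$$\theta_{t+1}=\tau_t^2\Big(1-\frac{2I_1}{a_t}+\frac{I_2}{a_t^2}+o(1)\Big)=v\theta_t\Big(\frac{I_2^\circ}{(I_1^\circ)^2}-1+o(1)\Big).$$

Together with (3) and (16), this completes the induction.

**Step 5: The algorithm follows the reference iteration.** The three statistics

$$\frac{\|e_t\|}{\sqrt M},\qquad\sqrt{\frac v{(1+v)M}}\,\|(I-H)e_t\|,\qquad\mathsf a_{\tau_t}(\mathcal X+z_t)$$

have gradients of norm $\prec N^{-1/2}$. By (5), (13) and Chebyshev's inequality, with high probability they lie within $\chi$ of $\sqrt{\theta_t}$, $\tau_t$ and $a_t$, respectively, for all $t\le T$. Assume this event and (7).

Put $\Delta_t=\|\mathcal X_t-\mathcal X_\star-e_t\|/\sqrt M$, so that $\Delta_0\le\chi$. Suppose that $\Delta_t\le\sqrt\chi$. Since $\mathcal Y_t=\mathcal X_\star+H(\mathcal X_t-\mathcal X_\star)$,

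$$|\hat\tau_t-\tau_t|+\|\mathcal Y_t-\mathcal X-z_t\|/\sqrt M\le C(\Delta_t+\chi).$$

We have $\tau_t\ge C^{-T}$ and $\|\mathcal X+z_t\|\le C\sqrt M$, and both $g$ and $\operatorname{div}g$ are bounded and Lipschitz. Hence

$$|\mathsf a_{\hat\tau_t}(\mathcal Y_t)-a_t|\le C^T(\Delta_t+\chi)=o(1),\qquad\Delta_{t+1}\le C^T(\Delta_t+\chi).$$

These bounds also absorb the permitted evaluation errors. By induction, $\Delta_t\le C^{T^2}\chi\le\sqrt\chi$ for all $t\le T$.

Since $\chi=o(\theta_t)$, we conclude that $\|\mathcal X_t-\mathcal X_\star\|^2=(1+o(1))M\theta_t$, uniformly in $t\le T$. For $t\ge1$, the lemma follows from $\theta_t\le\rho_1^t\theta_0$ and $\rho_1<\rho$. For $t=0$ it is trivial. ∎

### A.4 Proof of Lemma 4

We use $\Omega_1$ to confine all possible counterexamples to a set of small entropy. The independent samples $\Omega_2$ then exclude that set.

**Confinement.** Let $\mathfrak B$ be the set of unit tensors $\mathcal E$ that vanish on $\Omega_1$ and satisfy $\sum_k\|\widehat{(Q\mathcal E)}_k\|\le\eta\sqrt M$. It suffices to show that no member of $\mathfrak B$ vanishes on $\Omega_2$.

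Put $D=I-Q/(1-\delta)$ and $h=\lceil20\log\log N/\log(1/\rho)\rceil$. Every $\mathcal E\in\mathfrak B$ satisfies $H\mathcal E=\mathcal E$. Hence $\mathcal E=DH\mathcal E+\mathcal F$, where $\mathcal F=Q\mathcal E/(1-\delta)$. Iterating gives

$$\mathcal E=A\mathcal E+B\mathcal F,\qquad A=(DH)^h,\qquad B=\sum_{j=0}^{h-1}(DH)^j. \tag{17}$$

On each regular block, the range of $Q$ has a fraction $1-\delta$ of the dimension. Therefore the symmetric operators

$$H,\qquad H^2-vI,\qquad D,\qquad D^2-\tfrac\delta{1-\delta}I$$

are letters with $\Lambda=C$. Fix an orthonormal basis of type-e probes $u$. Apply Lemma 6 with $q=\log N$, followed by Markov's inequality. With high probability, each of the $O(h)$ alternating products used below is bounded by $KN^{-1/2}$ for all these probes, where $K=\exp(C(\log\log N)^6)$. In particular,

$$|B^\top u|_{\rm f}\le hKN^{-1/2}. \tag{18}$$

Write $A^\top=L_{2h}\cdots L_1$, with $L_1=D$, $L_2=H$, and so on. Let $v_m=v$ if $L_m=H$, and $v_m=\delta/(1-\delta)$ otherwise. Then

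$$\|L_m\cdots L_1u\|^2=v_m\|L_{m-1}\cdots L_1u\|^2+\langle u,L_1\cdots L_{m-1}(L_m^2-v_mI)L_{m-1}\cdots L_1u\rangle .$$

The last term involves an alternating product of letters, so it is at most $KN^{-1/2}$. By (3) and the choice of $h$,

$$\|A^\top u\|^2\le\rho^h+C^hKN^{-1/2}\le2(\log N)^{-20}. \tag{19}$$

Condition on a value of $\xi$ for which (18) and (19) hold. This fixes $\mathfrak B$, while $\Omega_2$ remains a Bernoulli set of rate $p_2$.

**Entropy.** Let $\mathcal N(\cdot,x)$ denote covering numbers at radius $x$ in the norm $|\cdot|_{\rm e}$. We use two standard estimates in dimension $O(N)$ (Ledoux & Talagrand, 1991; Rudelson & Vershynin, 2008).

- By the dual Sudakov inequality, the image of the Euclidean unit ball under a matrix with row norms at most $b$ has $\sqrt{\log\mathcal N}\le Cb\sqrt{\log N}/x$.
- By Maurey's lemma, the convex hull of $O(N)$ points of $|\cdot|_{\rm e}$-norm at most $b$ has $\sqrt{\log\mathcal N}\le Cb\log N/x$.

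By (19), the first estimate applies to $A\mathcal E$ with $b=2(\log N)^{-10}$. In a basis adapted to the type-f blocks, $\mathcal F$ has $\ell_1$ norm at most $C\eta\sqrt N$. So by (18), the second estimate applies to $B\mathcal F$ with $b=ChK\eta\le(\log N)^{-11}$. It follows from (17) that

$$\sqrt{\log\mathcal N(\mathfrak B\cup\{0\},x)}\le(\log N)^{-9}/x. \tag{20}$$

**Exclusion.** Consider

$$J=\sup_{\mathcal E\in\mathfrak B\cup\{0\}}\Big|\sum_\omega(\mathbf 1_{\omega\in\Omega_2}-p_2)|\mathcal E_\omega|^2\Big|.$$

For $\mathcal E,\mathcal E'$ in the unit ball, the vector $(|\mathcal E_\omega|^2-|\mathcal E'_\omega|^2)_\omega$ has Euclidean norm at most $2|\mathcal E-\mathcal E'|_{\rm e}$. Its $\ell_1$ norm is at most $2\sqrt M\,|\mathcal E-\mathcal E'|_{\rm e}$. Symmetrize and apply Dudley's inequality, truncated at radius $N^{-2}$. By (20),

$$\mathbb EJ\le\frac CN+C\int_{N^{-2}}^1(\log N)^{-9}\,\frac{dx}x\le C(\log N)^{-8}.$$

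If some member of $\mathfrak B$ vanishes on $\Omega_2$, then $J\ge p_2$. By Markov's inequality, this has probability $o(1)$. ∎

### A.5 Proof of Theorem 1(b)

Let $\mathfrak M$ be the manifold of tensors whose regular slices have rank exactly $r$, with the non-regular slice fixed. Its real dimension is $2\delta M$ in (C) and $\delta(M-n_1n_2)$ in (R). The SVD parametrization is a submersion almost everywhere, and $\nu$ has a density. Hence the law of $\mathcal X_\star$ is absolutely continuous on $\mathfrak M$.

The observations consist of $2|\Omega|$ real numbers in (C) and $|\Omega|$ in (R). Since $p<\delta$, with high probability this is less than $\dim\mathfrak M$. Condition on such an $\Omega$ and on any randomness of the estimator.

The analytic map $\mathcal P_\Omega|_{\mathfrak M}$ has locally constant rank outside a null set. There, in suitable local coordinates, it is a projection with fibers of positive dimension. A measurable estimator is correct on at most one point of each fiber. By Fubini's theorem, it succeeds with conditional probability zero. ∎
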